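\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}

\begin{document}
\title{Exact Asymptotic Minimax Estimation under Global--Local Priors with Unknown Unequal Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Global-local priors are a standard tool for estimating a sparse normal mean vector. When the error variance is known, or is common to all observations, several of them attain the minimax risk with the exact constant. We study the case in which every observation has its own unknown variance. The variances share a Dirichlet process prior, and the global parameter receives a hyperprior. For a class of local priors that includes the horseshoe, the maximum risk of the posterior mean is then asymptotically equal to the minimax risk of a statistician who knows the sparsity and all the variances. The signals may be arbitrarily large, and the whole posterior contracts at the same radius. We also show that information must be pooled. No coordinatewise rule attains the minimax rate for all bounded variances, and independent exponential, inverse gamma or generalized inverse Gaussian priors on the variances lose at least a logarithmic factor.
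\end{abstract}

\section{Introduction}

Global-local shrinkage priors, of which the horseshoe of \citet{carvalho2010} is the best known, are widely used to estimate $n$ normal means when at most $q=o(n)$ of them are nonzero. A small global scale removes the noise, and heavy tailed local scales protect the signals. The benchmark for unit error variance is the minimax risk $(2+o(1))q\log(n/q)$ of \citet{donoho1992}.

The theory for known variance is well developed. The minimax rate for the horseshoe is due to \citet{vanderpas2014}, and the exact constant for horseshoe-type priors is due to \citet{ghosh2017}. Unknown sparsity is treated by \citet{vanderpas2017} and, with sharp constants, by \citet{song2020}. \citet{bhadra2026} consider known unequal variances under a weighted loss. For one common unknown variance, \citet{wakayama2026} obtains the exact constant adaptively, with a polynomial bound on the standardized signals and a polynomially small proportion of them. For independent and identically distributed errors of unknown law, rates are given by \citet{chae2019} and \citet{comminges2021}.

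\citet{bg2026a} took up the problem in which each observation has its own unknown variance. They put independent exponential or inverse gamma priors on the variances and tuned the global parameter using $q$. Their Theorems 2.1 and 3.1 state that the posterior mean has maximum risk $O(q\log(n/q))$ whenever the true variances are bounded. A later version \citep{bg2026b} uses generalized inverse Gaussian priors and gives the bound $O(q\log^2(n/q))$. It recovers the minimax rate only for signals of size $O(\sqrt{\log(n/q)})$.

The present article obtains the minimax rate for unrestricted signals, with the exact constant and without knowledge of $q$. The constant is optimal for each variance profile separately, even in comparison with estimators that are told the profile. The estimator is a posterior mean in the hierarchy of \citet{bg2026a} with two changes: the distribution of the variances is learned through a Dirichlet process, and the global parameter has a hyperprior. Some change is unavoidable. We show that their posterior means have maximum risk at least a multiple of $q\log^2(n/q)$. Thus the two theorems of the first version do not hold as stated, and the order in the later version cannot be improved.

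Several ingredients are borrowed. Dirichlet process priors are used for an error law by \citet{chae2019}, for unit-specific variances by \citet{ignatiadis2025}, and in compound decision problems by \citet{ignatiadis2026}. \citet{han2026} treat fixed unequal variances as a scale mixture when estimating a common mean. The beta hyperprior follows \citet{castillo2012} and \citet{song2020}. What we add is a tail bound for the shrinkage factors that holds for every data set (Lemma~\ref{lem:signal}), and a proof that the posterior learns the noise density out to the optimal threshold despite arbitrary signals (Lemma~\ref{lem:learn}).

Section~\ref{sec:dp} states the results for the Dirichlet process prior, and Section~\ref{sec:ind} states the lower bounds for independent priors. The corresponding lemmas and proofs are in Sections~\ref{sec:pdp} and~\ref{sec:pind}. Section~\ref{sec:final} lists what remains open.

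\section{The Results: Dirichlet process prior}\label{sec:dp}

Fix any sequence $1\le\bar q_n=o(n)$, for example $\bar q_n=n/\log n$. It serves only as a crude ceiling on the sparsity. For large $n$, put
\[
V_n=\{\log(n/\bar q_n)\}^{1/6},\qquad \epsilon_n=V_n^{-3},\qquad I_n=[1/V_n,V_n].
\]
Let $H$ be a fixed distribution on $(0,\infty)$ whose density at $u$ is at least $c\exp\{-C(u+1/u)\}$ for some $c,C>0$. Exponential, inverse gamma and generalized inverse Gaussian distributions all qualify. Let $H_n$ be $H$ conditioned on $I_n$. The model is as follows, with $i=1,\dots,n$.
\begin{enumerate}
\item[(i)] $X_i\mid\theta_i,\sigma_i^2\stackrel{\rm ind}{\sim}\mathrm N(\theta_i,\sigma_i^2)$.
\item[(ii)] $\theta_i\mid\sigma_i^2,\lambda_i^2,\tau^2\stackrel{\rm ind}{\sim}\mathrm N(0,\sigma_i^2\lambda_i^2\tau^2)$.
\item[(iii)] The $\lambda_i^2$ are independent with density $Kt^{-a-1}L(t)$, $t>0$, where $a>0$.
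\item[(iv)] $\sigma_i^2\mid G\stackrel{\rm iid}{\sim}G$, where $G$ is a Dirichlet process \citep{ferguson1973} with base measure $H_n$.
\item[(v)] $\tau^{2a}=p^{1+\epsilon_n}$, where $p\sim\mathrm{Beta}(1,n)$.
\end{enumerate}
The three groups of variables in (iii)--(v) are independent. We assume that, for some $c_0,M\in(0,\infty)$,
\begin{equation}\label{eq:L}
L(t)\le M\quad(t>0),\qquad L(t)\ge c_0\quad(t\ge1).
\end{equation}
Every positive, bounded and nondecreasing $L$ satisfies \eqref{eq:L}. The horseshoe has $a=1/2$ and $L(t)=t/(1+t)$. With $\kappa_i=(1+\lambda_i^2\tau^2)^{-1}$ and $X=(X_1,\dots,X_n)$, the posterior mean is
\[
\hat\theta_i=\E(1-\kappa_i\mid X)\,X_i .
\]

Under the true model, with expectation $\E_0$, the $X_i$ are independent $\mathrm N(\theta_{0i},v_i)$. The vector of true variances $v=(v_1,\dots,v_n)$ is nonrandom. Let $L_0(q)$ be the set of vectors in $\mathbb R^n$ with at most $q$ nonzero entries. For an estimator $d$, write
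\[
R_n(d;q,v)=\sup_{\theta_0\in L_0(q)}\E_0\|d(X)-\theta_0\|^2,\qquad R_n^*(q,v)=\inf_d R_n(d;q,v).
\]
The estimators in the infimum may depend on $q$ and $v$. Define the squared threshold $T_n(q,v)$ as the solution $T$ of
\[
\sum_{i=1}^n\exp\{-T/(2v_i)\}=q .
\]
It lies between $2(\min_iv_i)\log(n/q)$ and $2(\max_iv_i)\log(n/q)$. Our first result is the exact asymptotic minimaxity of $\hat\theta$.

\begin{theorem}\label{thm:main}
Assume \textnormal{(i)--(v)}, \eqref{eq:L} and $0<a\le1$. There are constants $C$ and $n_0$ such that, for all $n\ge n_0$, all integers $1\le q\le\bar q_n$ and all $v\in I_n^n$,
\begin{equation}\label{eq:main}
R_n(\hat\theta;q,v)\le(1+C/V_n)\,q\,T_n(q,v).
\end{equation}
Moreover, uniformly over the same $q$ and $v$, as $n\to\infty$,
\[
\frac{R_n(\hat\theta;q,v)}{R_n^*(q,v)}\to1\qquad\text{and}\qquad\frac{R_n^*(q,v)}{q\,T_n(q,v)}\to1 .
\]
\end{theorem}

Since $V_n\to\infty$, the theorem covers all variances that are bounded away from zero and infinity, and the bounds need not be known. Bounded $q$ is allowed. For a common unknown variance $\sigma_0^2$, the maximum risk is $(2+o(1))\sigma_0^2q\log(n/q)$.

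For an unequal example, let about $n^\alpha$ variances equal $B>1$, let the others equal one, and let $q\sim n^\beta$ with $0\le\beta<\alpha<1$. The maximum risk is then
\[
(2+o(1))\max\{1-\beta,\,B(\alpha-\beta)\}\,q\log n .
\]
So a vanishing fraction of the coordinates can determine the optimal threshold, and the posterior adapts to them without being told which they are.

The second result concerns contraction of the whole posterior around the true mean.

\begin{theorem}\label{thm:post}
Under the assumptions of Theorem~\ref{thm:main}, for the same $n,q,v$, every $\theta_0\in L_0(q)$ and every $\eta>0$,
\begin{align*}
\E_0\E\big[\|\theta-\theta_0\|^2\mid X\big]&\le(1+C/V_n)\,q\,T_n(q,v),\\
\E_0\Pi\big(\|\theta-\theta_0\|^2>(1+\eta)\,q\,T_n(q,v)\mid X\big)&\le C/(\eta V_n).
\end{align*}
The first bound also holds with $\theta-\hat\theta$ in place of $\theta-\theta_0$.
\end{theorem}

\citet{bg2026a} state their theorems with only an upper bound on the variances. A slight smoothing of $\hat\theta$ covers that setting. Define the nonrandomized estimator $\tilde\theta(x)=\E\,\hat\theta(x+V_n^{-1/2}Z)$, where $Z$ is standard normal in $\mathbb R^n$.

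\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:main}, for every $B>0$,
\[
\lim_{n\to\infty}\ \max_{1\le q\le\bar q_n}\ \sup_{v\in(0,B]^n}\frac{R_n(\tilde\theta;q,v)}{q\log(n/q)}=2B .
\]
No sequence of estimators has a smaller limit.
\end{corollary}

The ratio $\bar q_n/n$ may tend to zero as slowly as we like. The last result of this section shows that no method can dispense with such a ceiling.

\begin{theorem}\label{thm:ceiling}
No sequence of estimators $d_n$ satisfies $R_n(d_n;q_n,v^{(n)})=O(q_n\log(n/q_n))$ for every sequence $1\le q_n=o(n)$ and every array of variances $v^{(n)}$ bounded away from zero and infinity. This is so even if the implied constant may depend on both.
\end{theorem}

\section{The Results: Independent priors}\label{sec:ind}

Keep (i)--(iii) and \eqref{eq:L}, now with any $a>0$. Replace (iv) by the assumption that the $\sigma_i^2$ are independent draws from a fixed distribution $H$. Write $\phi_u$ for the $\mathrm N(0,u)$ density and $f_H=\int\phi_u\,H(du)$. Assume that, for some $c,\beta>0$,
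\begin{equation}\label{eq:H}
ce^{-\beta|x|}\le f_H(x)\le f_H(0)<\infty\qquad(x\in\mathbb R).
\end{equation}
For the exponential and inverse gamma priors of \citet{bg2026a}, $f_H$ is a Laplace density and a scaled Student density, respectively. For the prior of \citet{bg2026b}, it is proportional to $(x^2+h)^{-1/2}\exp\{-\sqrt{g(x^2+h)}\}$ with $g,h>0$. All three satisfy \eqref{eq:H}.

Let $\hat\theta^\tau$ be the posterior mean for a given $\tau$, and consider
\begin{equation}\label{eq:mix}
d_n(X)=\int\hat\theta^\tau(X)\,w_X(d\tau),
\end{equation}
where $w_X$ is any probability measure on $(0,1]$ depending measurably on the data. This includes deterministic, empirical Bayes and fully Bayes choices of $\tau\in(0,1]$. Write $\mathbf 1=(1,\dots,1)$.

\begin{theorem}\label{thm:ind}
Assume \eqref{eq:L}, \eqref{eq:H} and $1\le q_n=o(n)$. There is $c>0$ such that, for all large $n$, every estimator of the form \eqref{eq:mix} satisfies
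\[
R_n(d_n;q_n,\mathbf 1)\ge c\,q_n\log^2(n/q_n).
\]
\end{theorem}

The next result applies to every prior that is independent across coordinates, even one that depends on $n$ and $q_n$.

\begin{theorem}\label{thm:sep}
Let $1\le q_n=o(n)$, and let the $i$th component of $d_n$ depend on the data only through $X_i$. If $R_n(d_n;q_n,B\mathbf 1)=O(q_n\log(n/q_n))$ for some $B>0$, then
\[
\liminf_{n\to\infty}\frac{R_n(d_n;q_n,\mathbf 1)}{q_n\log(n/q_n)}\ge2B .
\]
Consequently, no such rule attains the minimax rate for every value of a common variance.
\end{theorem}

\section{Proofs: Dirichlet process prior}\label{sec:pdp}

Throughout this section $0<a\le1$. We drop the index $n$ from $V_n,\epsilon_n,I_n$, and put
\[
T=T_n(q,v),\quad \ell=\log(n/q),\quad \rho=\tau^{2a}=p^{1+\epsilon},\quad \rho_0=(q/n)^{1+\epsilon},\quad \delta=q\ell^4/n .
\]
All inequalities are asserted for $n\ge n_0$. The number $n_0$ and the generic positive constants $c,C$ depend only on $a,L,H$ and the sequence $\bar q_n$. We have $V\to\infty$ and
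\begin{equation}\label{eq:basic}
V^6\le\ell\le\log n,\quad \epsilon\ell\ge\sqrt\ell,\quad 2\ell/V\le T\le2V\ell,\quad \rho_0\ge e^{-2\ell},\quad \log^3n\le4q\ell^3 .
\end{equation}
The last inequality follows from $\log n\le\ell(1+\log q)$ and $(1+\log q)^3\le4q$.

Let $\E_p$ and $\Prob_p$ refer to the prior law of $s=\lambda^2\tau^2$ and $\kappa=1/(1+s)$ given $p$. For a distribution $G$ on $I$, define
\begin{align*}
f_G(x)&=\int\phi_u(x)\,G(du), & f_{G,p}(x)&=\E_p\big[\sqrt\kappa\,f_G(\sqrt\kappa\,x)\big],\\
Q_G(y)&=\int e^{-y/(2u)}\,G(du), & \gamma_p&=\E_p(1-\kappa).
\end{align*}
Given $(G,p)$, the coordinates are independent in the Bayesian model, and each $X_i$ has density $f_{G,p}$. For $y,z\ge0$ and real $x$,
\begin{equation}\label{eq:Q}
e^{-Vz/2}\le\frac{Q_G(y+z)}{Q_G(y)}\le e^{-z/(2V)},\qquad (2\pi V)^{-1/2}\le\frac{f_G(x)}{Q_G(x^2)}\le V^{1/2}.
\end{equation}
The first pair of bounds also holds for $\Psi(y)=\sum_{i=1}^ne^{-y/(2v_i)}$, and $\Psi(T)=q$. Finally, let $b(x)=(1+x^2)^{-a-1/2}$.

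We need four lemmas. The first collects properties of the marginal density.

\begin{lemma}\label{lem:marg}
The following hold for all $p\in(0,1]$ and all distributions $G$ on $I$.
\begin{enumerate}
\item[\rm(a)] $f_{G,p}\ge(1-\gamma_p)f_G$. If $p\le\delta$, then $\gamma_p\le(q/n)e^{-\sqrt\ell/2}$.
\item[\rm(b)] $\E_p[\sqrt\kappa\min\{1,(\kappa r)^{-2}\}]\le Cr^{-a-1/2}$ for $r\ge1$.
\item[\rm(c)] $cV^{-2}\rho\,b\le f_{G,p}\le CV^2b$.
\item[\rm(d)] With $A=M/c_0$, we have $f_{G,p'}\ge(1-C\gamma_{p'})f_{G,p}$ whenever $Ap\le p'\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The density of $s$ is $K\rho s^{-a-1}L(s/\tau^2)$. Hence, by \eqref{eq:L},
\begin{equation}\label{eq:s}
\Prob_p(s>w)\le C\rho w^{-a}\quad(w>0),\qquad \Prob_p(r\le s\le2r)\ge c\rho r^{-a}\quad(r\ge1).
\end{equation}

(a) The first claim holds because $f_G(\sqrt\kappa x)\ge f_G(x)$ and $\sqrt\kappa\ge\kappa$. Since $a\le1$,
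\[
\gamma_p\le\E_p\min(1,s)\le C\int_0^1\min(1,\rho/w)\,dw=C\rho\log(e/\rho).
\]
The right side increases with $\rho\in(0,1]$. For $p\le\delta$ it is therefore at most $C(q/n)e^{-\epsilon\ell}\ell^9$. Now use $\epsilon\ell\ge\sqrt\ell$.

(b) For $j\ge0$, the event $2^j\le1/\kappa<2^{j+1}$ has probability at most $C2^{-ja}$. The expectation is thus at most $C\sum_{j\ge0}2^{-j(a+1/2)}\min(1,4^j/r^2)$. This is at most $Cr^{-a-1/2}$, because $0<a+1/2<2$.

(c) Let $g(z)=\E_p[\sqrt\kappa\,\phi_1(\sqrt\kappa z)]$ and $r=1+z^2$. We have
\[
\phi_1(\sqrt\kappa z)\le C(1+\kappa z^2)^{-2}\le C\min\{1,(\kappa r)^{-2}\},
\]
so (b) gives $g\le Cb$. On the event $r\le s\le2r$, we have $\kappa z^2\le1$ and $\kappa\ge1/(3r)$, so \eqref{eq:s} gives $g\ge c\rho b$. To finish, note that $f_{G,p}(x)=\int u^{-1/2}g(x/\sqrt u)\,G(du)$, and that $u^{-1/2}b(x/\sqrt u)/b(x)\in[V^{-2},V^2]$ for $u\in I$.

(d) Put $\mu_p(w)=\E_p[\sqrt\kappa\,\ind(s>w)]$. For fixed $x$, the function $\chi(s)=f_G(x/\sqrt{1+s})$ is positive, continuous and nondecreasing, and
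\[
f_{G,p}(x)=\chi(0)\mu_p(0)+\int_0^\infty\mu_p(w)\,d\chi(w).
\]
It is therefore enough to show $\mu_{p'}\ge(1-C\gamma_{p'})\mu_p$, and we may assume $C\gamma_{p'}<1$. Let $\tau',\rho'$ correspond to $p'$. For $s\ge\tau'^2$,
\[
\rho'L(s/\tau'^2)\ge A\rho c_0\ge\rho L(s/\tau^2).
\]
Hence $\mu_{p'}(w)\ge\mu_p(w)$ for $w\ge\tau'^2$. For $w<\tau'^2$ we have $\Prob_{p'}(s>w)\ge\Prob(\lambda^2>1)>0$, and so
\[
\mu_{p'}(w)\ge\Prob_{p'}(s>w)-\gamma_{p'}\ge(1-C\gamma_{p'})\,\Prob_{p'}(s>w).
\]
Finally, $\Prob_{p'}(s>w)\ge\Prob_p(s>w)\ge\mu_p(w)$.
\end{proof}

Let $J=[Aq/n,2Aq/n]$, which is contained in $[q/n,\delta]$. The beta prior satisfies
\begin{equation}\label{eq:beta}
\Pi(p\in J)\ge Aq(1-2Aq/n)^n\ge e^{-4Aq},\qquad \Pi(p>\delta)\le e^{-q\ell^4}.
\end{equation}
The next lemma bounds the total shrinkage of any $q$ observations. It does not require the posterior of $p$ to stay near $q/n$. Instead, any excess shrinkage at a small $p$ is charged to the gain in likelihood from moving $p$ into $J$.

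\begin{lemma}\label{lem:signal}
Let $G$ be a distribution on $I$, and let $8V\le U\le\ell^2$ satisfy $Q_G(U)\le\rho_0$. For every $X\in\mathbb R^n$ and every set $S$ of $q$ indices,
\[
\E\Big[\sum_{i\in S}(\kappa_iX_i^2-U)_+\,\Big|\,X,G\Big]\le20Vq\log\ell .
\]
\end{lemma}

\begin{proof}
Put $\psi(y)=(y-U)_+/(4V)$ and
\[
\tilde f_p(x)=\E_p\big[\sqrt\kappa\,f_G(\sqrt\kappa x)\,e^{\psi(\kappa x^2)}\big].
\]
For $y>U$, \eqref{eq:Q} and $U\ge8V$ give
\[
f_G(\sqrt y)\,e^{\psi(y)}\le\sqrt V\rho_0\,e^{-(y-U)/(4V)}\le\sqrt V\rho_0\,(U/y)^2 .
\]
If $x^2\le U$, then $\tilde f_p(x)=f_{G,p}(x)$. Otherwise we apply Lemma~\ref{lem:marg}(b) with $r=x^2/U$. In both cases, for every $p'\ge q/n$,
\begin{equation}\label{eq:tilde}
\tilde f_p\le f_{G,p}+C\sqrt V\ell^3\rho_0\,b\le f_{G,p}+CV^{5/2}\ell^3f_{G,p'},
\end{equation}
where the last step uses Lemma~\ref{lem:marg}(c). Note that $V^{5/2}\le\ell^{5/12}$.

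Let $Z=\int\prod_{i=1}^nf_{G,p}(X_i)\,\Pi(dp)$. By Bayes' formula,
\[
\E\Big[\exp\sum_{i\in S}\psi(\kappa_iX_i^2)\,\Big|\,X,G\Big]=\frac1Z\int\prod_{i\in S}\tilde f_p(X_i)\prod_{i\notin S}f_{G,p}(X_i)\,\Pi(dp).
\]
If $p\ge q/n$, take $p'=p$ in \eqref{eq:tilde} to get $\tilde f_p\le\ell^4f_{G,p}$. This range of $p$ contributes at most $\ell^{4q}$.

If $p<q/n$ and $p'\in J$, then Lemma~\ref{lem:marg}(a) and (d) give $f_{G,p}\le e^{q/n}f_{G,p'}$. By \eqref{eq:tilde}, also $\tilde f_p\le\ell^4f_{G,p'}$. The integrand is therefore at most $\ell^{4q}e^q\prod_if_{G,p'}(X_i)$. Averaging over $p'\in J$ bounds it by $\ell^{4q}e^qZ/\Pi(p\in J)$.

By \eqref{eq:beta}, the exponential moment is at most $\ell^{4q}\{1+e^{(1+4A)q}\}\le\ell^{5q}$. Jensen's inequality completes the proof.
\end{proof}

The third lemma is a prior mass bound. It uses the moment matching method of \citet{ghosal2001}.

\begin{lemma}\label{lem:mass}
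For every distribution $G_0$ on $I$,
\[
\Pi\big(f_G\ge f_{G_0}-n^{-6}\text{ on }\mathbb R\big)\ge\exp(-\log^3n).
\]
\end{lemma}

\begin{proof}
Let $N=\lceil10e^2V^2\log n\rceil$. By Carath\'eodory's theorem, some distribution $G_1$ on $I$ with at most $N+1$ atoms gives the same integral as $G_0$ to each of the functions $u^{-j-1/2}$, $0\le j<N$.

Write $z=x^2/(2u)$. If $x^2\le20V\log n$, then $z\le N/e^2$. In that case $e^{-z}$ differs from its Taylor polynomial of degree $N-1$ by at most $z^N/N!\le e^{-N}\le n^{-10}$. If $x^2>20V\log n$, then $e^{-z}\le n^{-10}$. Hence $|f_{G_1}-f_{G_0}|\le2\sqrt Vn^{-10}$ everywhere.

Divide $I$ into intervals of equal length between $n^{-8}/2$ and $n^{-8}$. Let $E_1,\dots,E_k$ be those containing atoms of $G_1$, and let $E_0$ be the union of the others, which is nonempty. Put $w_j=G_1(E_j)$ and $h_j=H_n(E_j)$. The assumption on $H$ and $V\le(\log n)^{1/6}$ give $n^{-9}\le h_j\le1$.

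The vector $(G(E_j))_{j=0}^k$ has the law of $(\Gamma_j/\sum_l\Gamma_l)_{j=0}^k$, where the $\Gamma_j$ are independent $\mathrm{Gamma}(h_j,1)$. The density of $\Gamma_j$ is at least $h_j/(2e^2)$ on $(0,2]$. So the event that $w_j\le\Gamma_j\le w_j+n^{-9}$ for all $j$ has probability at least
\[
n^{-19(N+2)}\ge\exp(-\log^3n).
\]
On this event, $G(E_j)\ge(1-n^{-8})w_j$ for all $j$. Since $|\partial_u\phi_u(x)|\le V^{3/2}$ for $u\in I$, and $f_{G_1}\le\sqrt V$,
\[
f_G\ge(1-n^{-8})(f_{G_1}-V^{3/2}n^{-8})\ge f_{G_0}-n^{-6}.\qedhere
\]
\end{proof}

Now fix $\theta_0\in L_0(q)$, and a set $S$ of exactly $q$ indices that contains its support. Let $m=n-q$. Let $G_0$ be the empirical distribution of $(v_i)_{i\notin S}$, and put $f_0=f_{G_0}$ and $T_+=T+2V\log\ell$.

\begin{lemma}\label{lem:learn}
Let $\mathcal G$ be the set of pairs $(G,p)$ such that
\[
p\le\delta,\qquad Q_G(T+1)\le q\ell^5/n,\qquad f_G(x)\ge\ell^{-7V^2}f_0(x)\ \text{ whenever }x^2\le T_+ .
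\]
Then $\E_0\Pi(\mathcal G^c\mid X)\le n^{-2}$.
\end{lemma}

\begin{proof}
The first two steps follow the prior mass and testing scheme of \citet{ghosal2000}.

\emph{Step 1: removing the signals.} Let
\[
\Lambda=\prod_{i\notin S}\frac{f_{G,p}(X_i)}{f_0(X_i)},\qquad \Omega=\{f_0(X_i)\ge n^{-5}\text{ for all }i\notin S\}.
\]
A union bound, with the integral split at $|x|=n$, gives
\[
\Prob_0(\Omega^c)\le m\int f_0\,\ind(f_0<n^{-5})\le n\big(2n^{-4}+e^{-n^2/(2V)}\big)\le3n^{-3}.
\]
Suppose that $\Omega$ holds, that $G$ lies in the set of Lemma~\ref{lem:mass}, and that $p\in J$. Then Lemma~\ref{lem:marg}(a) gives $\Lambda\ge\{(1-1/n)(1-q/n)\}^n\ge e^{-4q}$.

By Lemma~\ref{lem:marg}(c), the product $\prod_{i\in S}f_{G,p}(X_i)/b(X_i)$ is always at most $(CV^2)^q$. For $p\in J$ it is at least $(cV^{-2}\rho_0)^q$. By \eqref{eq:basic} and \eqref{eq:beta}, on $\Omega$ every measurable set $\mathcal B$ of pairs $(G,p)$ thus satisfies
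\begin{equation}\label{eq:evid}
\Pi(\mathcal B\mid X)\le(CV^4/\rho_0)^q\,e^{4q+4Aq+\log^3n}\int_{\mathcal B}\Lambda\,d\Pi\le e^{5q\ell^3}\int_{\mathcal B}\Lambda\,d\Pi .
\end{equation}

\emph{Step 2: testing tail probabilities.} The null observations are not identically distributed, but their average density is $f_0$. As in \citet{zhang2009}, the arithmetic--geometric mean inequality gives
\[
\E_0\prod_{i\notin S}g(X_i)\le\Big(\int gf_0\Big)^m\qquad\text{for every measurable }g\ge0 .
\]
Let $F_0(y)$, $F_G(y)$ and $F_{G,p}(y)$ be the masses of $\{x:x^2>y\}$ under $f_0$, $f_G$ and $f_{G,p}$. Let $N_y=\#\{i\notin S:X_i^2>y\}$. Then, for all real $t$,
\begin{equation}\label{eq:mgf}
\E_0e^{tN_y}\le\exp\{(e^t-1)mF_0(y)\},\qquad \E_0\big[\Lambda e^{tN_y}\big]\le\exp\{(e^t-1)mF_{G,p}(y)\}.
\end{equation}
Put $D=q\ell^4=n\delta$. The normal tail bound gives $F_G\le Q_G$ for every $G$, so $mF_0(T)\le\Psi(T)=q<D$. Also $mF_0(0)=m\ge D$. Hence the largest integer $k_*$ with $mF_0(k_*)\ge D$ satisfies $0\le k_*<T$. We exclude three kinds of sets, using \eqref{eq:mgf} with $t\in\{-1,0,1\}$.

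First, let $\mathcal B'=\{p>\delta\}$. By \eqref{eq:beta}, $\E_0\int_{\mathcal B'}\Lambda\,d\Pi\le e^{-D}$.

Second, let $\mathcal B''=\{mF_{G,p}(T)>2D\}$. For $(G,p)\in\mathcal B''$,
\[
\Prob_0(N_T>D)\le e^{(e-1)q-D},\qquad \E_0[\Lambda\,\ind(N_T\le D)]\le e^{D-2(1-1/e)D}.
\]

Third, for $k=0,\dots,k_*$, let $\mathcal B_k=\{F_{G,p}(k)<F_0(k)/8\}$ and $\nu_k=mF_0(k)\ge D$. For $(G,p)\in\mathcal B_k$,
\[
\Prob_0(N_k\le\nu_k/2)\le e^{\nu_k/2-(1-1/e)\nu_k},\qquad \E_0[\Lambda\,\ind(N_k>\nu_k/2)]\le e^{(e-1)\nu_k/8-\nu_k/2}.
\]

Each of these bounds is at most $e^{-D/8}$, and there are at most $T+3$ sets. By \eqref{eq:evid}, Fubini's theorem and \eqref{eq:basic}, the expected posterior mass of their union is at most
\[
3n^{-3}+2(T+3)\,e^{5q\ell^3-D/8}\le3n^{-3}+2(T+3)\,e^{-\log^3n}\le n^{-2}.
\]

\emph{Step 3: from tails to densities.} It remains to show that a pair outside this union lies in $\mathcal G$. For any distribution $G$ on $I$, the density $f_G$ decreases in $|x|$. So
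\[
F_G(y)\ge2(\sqrt{y+1}-\sqrt y)f_G(\sqrt{y+1})\ge(y+1)^{-1/2}f_G(\sqrt{y+1}).
\]
Since $V(T+2)\le3\ell^{4/3}$, it follows from \eqref{eq:Q} that
\begin{equation}\label{eq:FQ}
Q_G(y+1)\le\{2\pi V(y+1)\}^{1/2}F_G(y)\le(\ell/16)F_G(y)\qquad(0\le y\le T+1).
\end{equation}

Now let $(G,p)$ lie outside the union, so that $p\le\delta$. Lemma~\ref{lem:marg}(a) gives $|F_{G,p}-F_G|\le\gamma_p\le q/n$. Thus $F_G(T)\le2D/m+q/n\le4\delta$, and \eqref{eq:FQ} gives the second condition defining $\mathcal G$.

For integers $0\le k\le k_*$ we have $F_0(k)\ge\delta\ge16q/n$, so $F_G(k)\ge F_0(k)/16$. Applying \eqref{eq:FQ} and \eqref{eq:Q} to $G_0$, we obtain
\begin{equation}\label{eq:grid}
Q_G(k)\ge F_0(k)/16\ge Q_{G_0}(k+1)/\ell\ge e^{-V/2}Q_{G_0}(k)/\ell .
\end{equation}
The maximality of $k_*$ and \eqref{eq:FQ} also give
\[
\Psi(k_*+2)\le q+mQ_{G_0}(k_*+2)\le q+\ell D/16\le q\ell^5 .
\]
As $\Psi(T)=q$, \eqref{eq:Q} forces $T-k_*-2\le10V\log\ell$.

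Given $0\le y\le T_+$, take $k=\min(\lfloor y\rfloor,k_*)$. Then $0\le y-k\le12V\log\ell+2$. By \eqref{eq:Q} and \eqref{eq:grid},
\[
Q_G(y)\ge\ell^{-6V^2}e^{-V}Q_G(k)\ge\ell^{-6V^2-1}e^{-3V/2}Q_{G_0}(y).
\]
Passing to densities by \eqref{eq:Q} loses a further factor of at most $\sqrt{2\pi}\,V$. Since $V\to\infty$, the third condition follows.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Write $\bar\E=\E_0\E[\,\cdot\mid X]$. Given the data and all the scale parameters, $\theta_i$ is normal with mean $(1-\kappa_i)X_i$ and variance $\sigma_i^2(1-\kappa_i)\le V(1-\kappa_i)$. We treat the coordinates outside $S$ and those in $S$ in turn.

\emph{Coordinates outside $S$.} If $(G,p)\in\mathcal G$ and $X_i^2\le T_+$, then Lemma~\ref{lem:marg}(a) and $f_G\le\sqrt V$ give
\[
\E(1-\kappa_i\mid X,G,p)\le\frac{\gamma_p\sqrt V}{(1-\gamma_p)f_G(X_i)}\le\frac{2q\sqrt V\,\ell^{7V^2}e^{-\sqrt\ell/2}}{nf_0(X_i)}\le\frac{q}{n\ell^3f_0(X_i)} .
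\]
The last step uses $V^2\le\ell^{1/3}$. Consequently,
\[
\E(\theta_i^2\mid X)\le(X_i^2+V)\Big\{\frac{q\,\ind(X_i^2\le T_+)}{n\ell^3f_0(X_i)}+\ind(X_i^2>T_+)+\Pi(\mathcal G^c\mid X)\Big\}.
\]
Take expectations and sum over $i\notin S$, noting that $T_+\le4V\ell\le4\ell^{7/6}$. Since $\sum_{i\notin S}\phi_{v_i}=mf_0$, the first term contributes at most
\[
q\ell^{-3}\int_{x^2\le T_+}(x^2+V)\,dx\le q .
\]
Integrating the normal tail bound gives $\E_0[X_i^2\,\ind(X_i^2>y)]\le(y+2v_i)e^{-y/(2v_i)}$. The second term therefore contributes at most
\[
(T_++3V)\Psi(T_+)\le(T_++3V)\,q/\ell\le7qV .
\]
We also have $\E_0(X_i^2+V)^2\le6V^2$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:learn}, the third term contributes at most $3V$. Hence
\begin{equation}\label{eq:null}
\bar\E\sum_{i\notin S}\theta_i^2\le11qV .
\end{equation}

\emph{Coordinates in $S$.} Put $\Delta=\sum_{i\in S}(\kappa_iX_i^2-T)_+$. If $Q_G(T+1)\le q\ell^5/n$, then by \eqref{eq:basic} and \eqref{eq:Q}, Lemma~\ref{lem:signal} applies with $U=T+1+2V(\epsilon\ell+5\log\ell)$. It gives
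\[
\E(\Delta\mid X,G)\le q(1+2V\epsilon\ell+30V\log\ell)\le Cq\ell/V^2 .
\]
For every other $G$ the lemma applies with $U=4V\ell$, and gives $\E(\Delta\mid X,G)\le CqV\ell$. By Lemma~\ref{lem:learn}, these $G$ have expected posterior mass at most $n^{-2}$. Therefore
\begin{equation}\label{eq:Delta}
\bar\E\Delta\le Cq\ell/V^2\le CqT/V .
\end{equation}

\emph{The upper bound.} For $i\in S$, write $\theta_i-\theta_{0i}=-\kappa_iX_i+\xi_i$, where
\[
\xi_i=\{\theta_i-(1-\kappa_i)X_i\}+(X_i-\theta_{0i}),\qquad \bar\E\xi_i^2\le2V .
\]
For $i\notin S$, put $\xi_i=\theta_i$. By \eqref{eq:null} and $T\ge2V^5$, we have $\bar\E\|\xi\|^2\le13qV\le CqT/V^4$. Since $\sum_{i\in S}\kappa_i^2X_i^2\le qT+\Delta$,
\[
\big(\|\theta-\theta_0\|^2-qT\big)_+\le\Delta+\|\xi\|^2+2\|\xi\|(qT+\Delta)^{1/2}.
\]
The Cauchy--Schwarz inequality and \eqref{eq:Delta} now yield
\begin{equation}\label{eq:key}
\bar\E\big(\|\theta-\theta_0\|^2-qT\big)_+\le CqT/V .
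\end{equation}
As $\|\hat\theta-\theta_0\|^2\le\E[\|\theta-\theta_0\|^2\mid X]$, this proves \eqref{eq:main}.

\emph{The lower bound.} It remains to show that $R_n^*(q,v)\ge(1-o(1))qT$ uniformly. We reduce to equal variances and then use the standard prior with one spike in each block \citep[Chapter 8]{johnstone2019}.

Fix $\eta\in(0,1)$. Cover $I$ by $N=O(\log V)$ intervals $[u,(1+\eta)u]$ with $u\in I$. Since $\Psi(T)=q$, one of them contains $k$ of the $v_i$, where
\[
k\exp\Big\{-\frac{T}{2(1+\eta)u}\Big\}\ge\frac qN .
\]
By \eqref{eq:basic}, $T/(2u)\ge V^4$, which dominates $\log N$. Hence, uniformly, $r=\lfloor k/q\rfloor\to\infty$ and $2u\log r\ge(1-o(1))T/(1+\eta)$.

Form $q$ disjoint blocks of size $r$ from these coordinates. Independently in each block, give one uniformly chosen coordinate the mean $\mu=(1-\eta)\sqrt{2u\log r}$. Set all other means to zero. Lowering the variances in the blocks to $u$ cannot increase the Bayes risk, because the noise can be added back.

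With variances $u$, the posterior probability of the true position $j$ in a block is at most $\exp\{\mu(X_j-\max_{i\ne j}X_i)/u\}$, where the maximum is over the block. Here $X_j/\sqrt u=(1-\eta)\sqrt{2\log r}+O_P(1)$, while $\max_{i\ne j}X_i/\sqrt u=(1+o_P(1))\sqrt{2\log r}$. So this posterior probability, whose law depends only on $r$ and $\eta$, tends to zero in probability.

The Bayes estimate of the spike is $\mu$ times this probability. Thus each block has Bayes risk at least $(1-o(1))\mu^2$, and
\[
R_n^*(q,v)\ge(1-o(1))\frac{(1-\eta)^2}{1+\eta}\,qT .
\]
Letting $\eta\downarrow0$ completes the proof.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:post}.}
The first bound follows directly from \eqref{eq:key}, and the second from \eqref{eq:key} and Markov's inequality. The last claim holds because $\hat\theta$ minimizes the posterior expected squared error.\hfill$\square$

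\medskip
\noindent\textbf{Proof of Corollary~\ref{cor}.}
The vector $X+V^{-1/2}Z$ has mean $\theta_0$ and variances $v_i+1/V$, which lie in $I$ once $B+1/V\le V$. Jensen's inequality and \eqref{eq:main} give
\[
R_n(\tilde\theta;q,v)\le2(1+C/V)(B+1/V)\,q\ell .
\]
The lower bound, for any estimator, is Theorem~\ref{thm:main} at $v=B\mathbf 1$.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:ceiling}.}
We use the familiar fact that centered normal means cannot be distinguished from added variance. Suppose that such $d_n$ exist. Fix an integer $j\ge2$ and put $k=\lceil n/j\rceil$. Let $\theta_0=0$, let the first $k$ variances be $j+1$, and let the others be one. The hypothesis with $q_n=1$ gives $\E_0\|d_n(X)\|^2=O(\log n)$.

The same law of $X$ arises when all variances are one, the first $k$ means are independent $\mathrm N(0,j)$, and the other means are zero. There $\E\|\theta\|^2=kj\ge n$. By Minkowski's inequality,
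\[
R_n(d_n;k,\mathbf 1)^{1/2}\ge\sqrt n-O(\sqrt{\log n}).
\]
So there is $n_j$ such that $R_n(d_n;\lceil n/j\rceil,\mathbf 1)\ge n/2$ for all $n\ge n_j$. Choose $j_n\to\infty$ slowly enough that $n\ge n_{j_n}$ eventually. Then $q_n=\lceil n/j_n\rceil=o(n)$ has maximum risk at least $n/2$, whereas $q_n\log(n/q_n)=o(n)$. This is a contradiction.\hfill$\square$

\section{Proofs: Independent priors}\label{sec:pind}

In this section $q=q_n$ and $\ell=\log(n/q)\to\infty$. The posterior mean is $\hat\theta_i^\tau=g_\tau(X_i)X_i$, where
\[
g_\tau(x)=\frac{\E[(1-\kappa)\sqrt\kappa\,f_H(\sqrt\kappa x)]}{\E[\sqrt\kappa\,f_H(\sqrt\kappa x)]}
\]
and the expectations refer to the prior of $\kappa=(1+\lambda^2\tau^2)^{-1}$. Put
\[
\nu=\min(a,1)/2,\qquad \tau_*=e^{-\ell/8},\qquad \mu=\nu\ell/(8\beta).
\]

\begin{lemma}\label{lem:ind}
If $0<\tau\le1$ and $|x|\le2$, then $g_\tau(x)\ge c\tau^2$. For large $n$, if $\tau\le\tau_*$ and $|x|\le\mu$, then $g_\tau(x)\le1/2$.
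\end{lemma}

\begin{proof}
For $|x|\le2$, we have $g_\tau(x)\ge\{f_H(2)/f_H(0)\}\,\E[(1-\kappa)\sqrt\kappa]$. The event $1\le\lambda^2\le2$ has positive probability, and on it $(1-\kappa)\sqrt\kappa\ge3^{-3/2}\tau^2$. This proves the first claim.

Since $\nu<\min(a,1)$, we have $\gamma=\E(1-\kappa)\le\E(\lambda^2\tau^2)^\nu\le C\tau^{2\nu}$. For $\tau\le\tau_*$ and $|x|\le\mu$, \eqref{eq:H} then gives
\[
g_\tau(x)\le\frac{\gamma f_H(0)}{(1-\gamma)f_H(x)}\le C\tau_*^{2\nu}e^{\beta\mu}=Ce^{-\nu\ell/8}\le\frac12 .\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:ind}.}
Let $\theta_{0i}=\mu$ for $i\le q$, and let the other means be zero. Put
\[
N_0=\#\{i>q:1\le|X_i|\le2\},\qquad N_1=\#\{i\le q:0\le X_i\le\mu\}.
\]
These counts are independent. A standard normal variable has absolute value in $[1,2]$ with probability above $1/4$. So, for large $n$, $\Prob_0(N_0\ge n/5)\ge1/2$. Since $\mu\to\infty$, also $\E_0N_1\ge q/3$.

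Suppose that $N_0\ge n/5$. If $w_X(\tau>\tau_*)\ge1/2$, then by Lemma~\ref{lem:ind} the loss on the null coordinates is at least
\[
cn\tau_*^4=cqe^{\ell/2}\ge q\mu^2 .
\]
Otherwise, the same lemma shows that each coordinate counted by $N_1$ has an estimate in $[0,3\mu/4]$. In both cases the loss is at least $N_1\mu^2/16$. The risk is therefore at least $q\mu^2/96$, which is a positive constant times $q\ell^2$.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:sep}.}
Write $d_{ni}(X_i)$ for the $i$th component of $d_n$. At $\theta_0=0$ the hypothesis gives $\sum_i\int d_{ni}^2\phi_B\le Cq\ell$. Let $S$ index the $q$ smallest terms of this sum. For $i\in S$,
\[
\int d_{ni}^2\phi_B\le\frac{Cq\ell}{n-q}\le C\ell e^{-\ell}.
\]
Fix $\eta\in(0,1)$, and put $t=\sqrt{2B(1-\eta)\ell}$ and $E=[t-\ell^{1/4},t+\ell^{1/4}]$. For large $n$, $\phi_B\ge e^{-(1-\eta/2)\ell}$ on $E$. Hence $\int_Ed_{ni}^2(x)\,dx\le C\ell e^{-\eta\ell/2}$.

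Now take unit variances, with $\theta_{0i}=t$ on $S$ and zero elsewhere. Since $\phi_1\le1$, uniformly in $i\in S$,
\[
\Prob_0(|d_{ni}(X_i)|>1)\le\Prob_0(X_i\notin E)+\int_Ed_{ni}^2(x)\,dx\to0 .
\]
The risk is thus at least $(1-o(1))q(t-1)^2=(2B(1-\eta)-o(1))q\ell$. Letting $\eta\downarrow0$ proves the bound.

If the hypothesis held for every $B$, the limit inferior would be infinite. This contradicts the hypothesis at $B=1$.\hfill$\square$

\section{Final Remarks}\label{sec:final}

A single observation says little about its own variance. Nevertheless, to first order, a global-local prior loses nothing in maximum risk from not knowing the variances, provided that their distribution is learned. The minimax risk depends on the variances only through $T_n(q,v)$, and the null observations jointly carry enough information about this number.

The results are asymptotic, and the error bound $C/V_n$ decreases slowly. We have not optimized the exponent $1/6$, and the widest range of variances that permits exact adaptation remains to be found. Theorem~\ref{thm:main} does not cover tail indices $a>1$ or the usual half-Cauchy hyperprior on $\tau$. For variances below $1/V_n$, our guarantee concerns the smoothed estimator $\tilde\theta$ and not the posterior mean itself.

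\end{document}
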